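# A Short Proof of the Combination Theorem for Clustering with Equitable Load

Claude

*Autonomous unpublished manuscript*

## Abstract

Equitable load (**EL**) clustering is the $k$-median problem in which every open facility must serve between $L$ and $U$ clients. It is known that a solution $S_L$ meeting the lower bound and a solution $S_U$ with loads at most $\beta U$ can be merged into one with loads in $[L,(\beta+1)U]$. The known construction costs at most $7\,Cost(S_U)+2\,Cost(S_L)$ and takes $O(k^3+n)$ time. It builds a weighted dependency graph, cancels its cycles, and serves the clients in topological order. We give a short proof that needs none of these steps: group the clients, refill the groups that are too small, and cut the others into consecutive blocks. The proof also improves the cost to $3\,Cost(S_U)+2\,Cost(S_L)$ and the time to $O(k^2+n)$.

## 1 Introduction

When cluster centers are facilities, the size of a cluster is a workload. A facility with few clients may not be worth running, and one with too many cannot serve them well. Each requirement has its own algorithms, so it is natural to solve the two one-sided problems separately and merge the answers.

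The main theorem of *EL-Clustering: Clustering with Equitable Load Constraints* ([EL], Theorem 3.1) says that this is possible for $k$-median. The difficulty is that facilities compete for clients: those that one facility needs for its lower bound may already have been given to another. The proof in [EL] prevents such conflicts by modifying $S_L$ until a safe processing order exists.

In this paper we show that the conflicts need not be prevented. A facility that is short of clients can take back $L$ of the clients it serves in $S_L$, wherever they currently are. This may leave other facilities short, and they do the same. No client is claimed twice, because the clusters of $S_L$ are disjoint. The resulting proof uses only counting and the triangle inequality.

**Organization of the Paper.** Section 2 fixes the notation and Section 3 states the results. Section 4 discusses earlier work and the ideas taken from it. Section 5 outlines the argument, and Section 6 gives the algorithm and the complete proof. Section 7 concludes. The appendices contain tightness examples and other objectives, and the main proof does not use them.

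## 2 Notation, Problem Statement, and Background

We follow the notation of [EL]. A metric space $(P,c)$ contains a set $\mathcal C$ of $n$ *clients* and a set $\mathcal F$ of *facilities*. A *solution* $S=(\mathcal F',\sigma)$ consists of a set $\mathcal F'\subseteq\mathcal F$ of at most $k$ open facilities and an assignment $\sigma:\mathcal C\to\mathcal F'$. In particular, a facility can be opened only once. The *load* of $f\in\mathcal F'$ is $|\sigma^{-1}(f)|$, and $Cost(S)=\sum_{j\in\mathcal C}c(j,\sigma(j))$.

> **EL Clustering**
>
> **Input:** $I=(P,c,\mathcal C,\mathcal F,k,U,L)$, with integers $L\le U$.
>
> **Optimization:** Find a cheapest solution whose loads all lie in $[L,U]$.

Keeping only the upper bound gives Upper Bounded $k$-Median (**U$k$M**), and keeping only the lower bound gives Lower Bounded $k$-Median (**L$k$M**). A solution *violates the upper bound by a factor* $\beta\ge1$ if its loads are at most $\beta U$.

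We assume $L\ge1$, since otherwise a U$k$M solution needs no modification. As in [EL], looking up a distance takes constant time.

## 3 Our Results

**Theorem 3.1.** *Let $S_U=(\mathcal F_U,\sigma_U)$ be a U$k$M solution that violates the upper bound by a factor $\beta$, and let $S_L=(\mathcal F_L,\sigma_L)$ be an L$k$M solution. In $O(k^2+n)$ time one can compute a solution $S_I=(\mathcal F_I,\sigma_I)$ with at most $k$ facilities such that every load is at least $L$ and at most $\lfloor\beta U\rfloor+L-1<(\beta+1)U$, and*
$$Cost(S_I)\le 3\,Cost(S_U)+2\,Cost(S_L).$$

This implies Theorem 3.1 of [EL], which has the same hypotheses, the coefficient $7$ in place of $3$, and running time $O(k^3+n)$.

**Corollary 3.2.** *An $\alpha_U$-approximation for U$k$M with violation $\beta$ and an $\alpha_L$-approximation for L$k$M yield a $(3\alpha_U+2\alpha_L)$-approximation for **EL** Clustering. It respects the lower bound and violates the upper bound by a factor $\beta+1$.*

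With the one-sided guarantees quoted in [EL], the ratio $886$ obtained there becomes $822$, and the fixed-parameter ratio $27+\epsilon$ becomes $15+\epsilon$.

Our cost bound holds for each client separately, so it carries over to other objectives. For $k$-means it gives the coefficients $(15,10)$ in place of $(352,192)$, whose improvement is posed as a question in [EL] (see Appendix B).

## 4 Additional Related Work

The closest work is [EL] and the earlier paper of Gupta, Grover & Dabas (2022). Both use the dependency graph and cycle cancellation, and we know of no other proof of the theorem. A journal account is Dabas et al. (2025); our comparisons and theorem numbers refer to the manuscript [EL].

We keep three ideas from these works:

- attaching each facility of $S_U$ to its nearest facility of $S_L$;
- passing clients to facilities that are closer to this common center;
- using a center's own $S_L$-clients to meet its lower bound.

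Our contribution is the refill loop, which removes the need for a processing order, and its combination with blocks of fixed length.

Some ingredients have older relatives. Merging two solutions through a nearest-center map is the *nesting* step of Lin et al. (2010), which Arutyunova & Schmidt (2021) apply to lower bounds. Cutting a sorted list into consecutive blocks is a standard rounding device, used for example by Shmoys & Tardos (1993). The refill loop resembles the alternating-path argument for merging two matchings in the theorem of Mendelsohn & Dulmage (1958). We use no result from these papers.

Two-sided bounds have also been studied for facility location (Friggstad et al., 2016; Gupta et al., 2021) and for $k$-center (Ding et al., 2017; Rösner & Schmidt, 2018).

## 5 High Level Idea of Our Algorithm

Send each client to its facility in $S_U$, and from there to the nearest facility $i$ of $S_L$. This splits the clients into groups $A_i$. Let $B=\lfloor\beta U\rfloor$.

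If a nonempty group $A_i$ has fewer than $L$ clients, it takes $L$ clients that $i$ serves in $S_L$. No other group ever claims these clients. From then on $A_i$ has between $L$ and $2L-1$ members, so $i$ can serve it alone.

When no small group remains, every other nonempty group has at least $L$ clients and has only lost members. We list its clients one $S_U$-facility at a time, starting with the facility nearest to $i$, and cut the list into blocks of length $B$. A remainder shorter than $L$ stays with the last block. Each block goes to the $S_U$-facility of its first client. These facilities are distinct because none occupies more than $B$ positions of the list, and the sorted order bounds the cost.

The first rule replaces the dependency graph, the cycle cancellation, the modified solution $\hat S_L$ and the topological order of [EL]. The second replaces the star-processing routine and its three types of assignment.

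## 6 Our Algorithm for EL Clustering

### 6.1 Combining solutions $S_L$ and $S_U$ to obtain $S_I$

Put $B=\lfloor\beta U\rfloor$. Then $B\ge L$, and every load in $S_U$ is at most $B$.

For $f\in\mathcal F_U\cup\mathcal F_L$, let $\eta(f)$ be a facility of $\mathcal F_L$ nearest to $f$. We take $\eta(i)=i$ for $i\in\mathcal F_L$ and break other ties arbitrarily. A client $j$ is *native* to $i\in\mathcal F_L$ if $\eta(\sigma_U(j))=i$.

For each $i\in\mathcal F_L$, fix a set $R_i\subseteq\sigma_L^{-1}(i)$ of exactly $L$ clients. These sets are pairwise disjoint.

> **Algorithm 1: Constructing $S_I$**
>
> 1. **Group.** For each $i\in\mathcal F_L$, let $A_i$ be the set of clients native to $i$. All facilities start unmarked.
>
> 2. **Refill.** While some unmarked $i$ has $0<|A_i|<L$, mark $i$ and move every client of $R_i$ from its current group to $A_i$.
>
> 3. **Cut.** For each nonempty group $A_i$:
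>    - If $i$ is marked, $A_i$ is a single *block*. Assign it to $i$.
>    - If $i$ is unmarked, list the clients $j\in A_i$ by nondecreasing $c(\sigma_U(j),i)$, keeping clients with the same $\sigma_U(j)$ consecutive. While at least $B+L$ clients remain, cut off the first $B$ as a block. The rest form the last block. Assign each block to $\sigma_U(j_0)$, where $j_0$ is its first client.
>
> Open the facilities that receive a block.

**Lemma 6.1.** *Throughout Step 2 the groups partition $\mathcal C$, and the following hold.*

*(a) If $i$ is unmarked, every client of $A_i$ is native to $i$.*

*(b) If $i$ is marked, $A_i$ consists of $R_i$ and at most $L-1$ other clients, and these other clients are native to $i$.*

*Proof.* The groups start as a partition, and clients only move between them. The group $A_i$ gains clients only at the moment $i$ is marked, which gives (a). Just before that moment it holds at most $L-1$ clients, all native, and then it receives $R_i$. No later round removes a client of $R_i$, since $R_i\cap R_{i'}=\emptyset$ for $i'\ne i$. This gives (b). ∎

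### 6.2 Analysis

We first bound the sizes of the blocks.

**Lemma 6.2.** *Every block has at least $L$ and at most $B+L-1$ clients.*

*Proof.* By Lemma 6.1(b), a marked group has between $L$ and $2L-1\le B+L-1$ clients. A nonempty unmarked group has at least $L$ clients, because Step 2 has stopped. Each cut removes $B\ge L$ clients and leaves at least $L$. Cutting stops when at most $B+L-1$ remain. ∎

The next lemma shows that the loads are exactly the block sizes, and that the cardinality constraint holds.

**Lemma 6.3.** *Different blocks are assigned to different facilities, and there are at most $k$ blocks.*

*Proof.* A block of $A_i$ is assigned either to $i$ or, by Lemma 6.1(a), to the $S_U$-facility of a client native to $i$. In both cases its facility $f$ has $\eta(f)=i$. So blocks of different groups get different facilities.

Within an unmarked group, the first clients of two blocks are at least $B$ positions apart. The clients of any one $S_U$-facility occupy at most $B$ consecutive positions. So these two blocks also get different facilities.

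To count the blocks, charge each block of an unmarked group to its own facility, which lies in $\mathcal F_U$. A marked group held a native client $j$ just before it was marked; charge its single block to $\sigma_U(j)$. The blocks of $A_i$ are thus charged to distinct facilities of $\mathcal F_U\cap\eta^{-1}(i)$. These sets are disjoint for different $i$, so there are at most $|\mathcal F_U|\le k$ blocks. ∎

We now bound the cost.

**Lemma 6.4.** *Every client $j$ satisfies $c(j,\sigma_I(j))\le 3\,c(j,\sigma_U(j))+2\,c(j,\sigma_L(j))$.*

*Proof.* Let $A_i$ be the final group of $j$, and write $u=\sigma_U(j)$ and $f=\sigma_I(j)$. If $i$ is marked and $j\in R_i$, then $f=i=\sigma_L(j)$ and the claim holds.

Otherwise $j$ is native to $i$ by Lemma 6.1, so
$$c(u,i)\le c(u,\sigma_L(j))\le c(j,u)+c(j,\sigma_L(j)).$$
Also $c(i,f)\le c(u,i)$, because either $f=i$ or $f$ is the $S_U$-facility of a client listed no later than $j$. Hence
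$$c(j,f)\le c(j,u)+c(u,i)+c(i,f)\le c(j,u)+2\,c(u,i)\le 3\,c(j,u)+2\,c(j,\sigma_L(j)).\qquad∎$$

It remains to bound the running time.

**Lemma 6.5.** *Algorithm 1 can be implemented in $O(k^2+n)$ time.*

*Proof.* Computing $\eta$ takes $O(k^2)$ time. The sets $R_i$, a group label for each client, and a size counter for each group take $O(n+k)$ time.

Step 2 has at most $k$ rounds, since each marks a new facility. Finding that facility takes $O(k)$ time. All rounds together move at most $\sum_i|R_i|\le n$ clients, each in constant time.

For Step 3, sort the facilities $u\in\mathcal F_U$ by $c(u,\eta(u))$ and concatenate their clusters $\sigma_U^{-1}(u)$ in this order. One pass that distributes this sequence by group label produces all the required lists, and a second pass cuts them. This takes $O(k\log k+n)$ time. ∎

The blocks partition $\mathcal C$, so every client is assigned. Lemmas 6.2 and 6.3 give the load and cardinality bounds, summing Lemma 6.4 over the clients gives the cost bound, and Lemma 6.5 gives the running time. This proves Theorem 3.1.

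Every feasible **EL** solution is feasible for both U$k$M and L$k$M, so the optima of those problems are at most the **EL** optimum. Corollary 3.2 follows.

## 7 Conclusion and Future Work

A lower-bounded and an upper-bounded clustering can be merged by refilling small groups in any order and cutting the other groups into blocks. This proves the combination theorem of [EL] with a smaller cost bound and a faster algorithm.

Appendix A shows that the coefficient $2$ is optimal, and that the load bound is optimal when $L=U$ and $\beta=1$. We do not know whether the coefficient $3$ can be lowered.

## References

[EL] Anonymous. *EL-Clustering: Clustering with Equitable Load Constraints.* Manuscript.

A. Arutyunova and M. Schmidt. Achieving anonymity via weak lower bound constraints for $k$-median and $k$-means. In *STACS*, 2021. arXiv:2009.03078.

R. Dabas, N. Gupta, R. Bhardwaj, and S. Grover. EL-Clustering: Combining upper- and lower-bounded clusterings for equitable load constraints. *Transactions on Machine Learning Research*, 2025.

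H. Ding, L. Hu, L. Huang, and J. Li. Capacitated center problems with two-sided bounds and outliers. In *WADS*, 2017.

Z. Friggstad, M. Rezapour, and M. R. Salavatipour. Approximating connected facility location with lower and upper bounds via LP rounding. In *SWAT*, 2016.

N. Gupta, S. Grover, and R. Dabas. Respecting lower bounds in uniform lower and upper bounded facility location problem. In *COCOON*, 2021.

N. Gupta, S. Grover, and R. Dabas. Constant factor approximations for lower and upper bounded clusterings. arXiv:2203.14058, 2022.

G. Lin, C. Nagarajan, R. Rajaraman, and D. P. Williamson. A general approach for incremental approximation and hierarchical clustering. *SIAM Journal on Computing*, 39(8), 2010.

N. S. Mendelsohn and A. L. Dulmage. Some generalizations of the problem of distinct representatives. *Canadian Journal of Mathematics*, 10, 1958.

C. Rösner and M. Schmidt. Privacy preserving clustering with constraints. In *ICALP*, 2018.

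D. B. Shmoys and É. Tardos. An approximation algorithm for the generalized assignment problem. *Mathematical Programming*, 62, 1993.

## A Tightness of the Bounds

Both examples have $\beta=1$ and $L=U=t\ge2$, and every point is an available facility.

**The load bound.** Take two sites with $2t-1$ and $t+1$ clients, and let $k=4$. Distinct points are at distance $1$ within a site and $D\ge1$ across sites. The instance is feasible, since $n=3t$. One facility per site gives $S_L$, and two per site give $S_U$. Both cost at most $n$.

A solution of cost less than $D$ assigns no client across sites. If it respects the lower bound, it opens exactly one facility at the first site, with load $2t-1=B+L-1$. Since $D$ is arbitrary, a smaller load cannot be guaranteed at a cost bounded in terms of $Cost(S_U)$ and $Cost(S_L)$. This does not rule out smaller loads when the cost is compared with the **EL** optimum.

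**The coefficient of $Cost(S_L)$.** Take $n=k=t^2$ clients at distance $2$ from one another and distance $1$ from a hub. Serving each client at its own location gives $Cost(S_U)=0$. Serving all of them at the hub gives $Cost(S_L)=n$.

A solution with loads in $[t,2t]$ opens at most $t$ facilities. So at most $t$ clients pay $0$, at most $2t$ pay $1$, and the others pay $2$. Its cost is at least $2(n-3t)=(2-6/t)\,Cost(S_L)$.

## B Modifications for Other Related Problems

**$k$-Means.** Run Algorithm 1 with the unsquared distances. It uses only the centers of the two given solutions, so an infinite set of possible centers causes no loss. Since $(3a+2b)^2\le15a^2+10b^2$, Lemma 6.4 gives $Cost(S_I)\le15\,Cost(S_U)+10\,Cost(S_L)$ for the sum of squared distances.

**$k$-Center.** Taking the maximum over clients in Lemma 6.4 gives the coefficients $(3,2)$ for the radius.

**Opening costs.** We have $\mathcal F_I\subseteq\mathcal F_U\cup\mathcal F_L$, so the cost bound of Theorem 3.1 remains valid when nonnegative opening costs are added to the objective. If $\mathcal F_L\subseteq\mathcal F_U$, as in the knapsack reduction of [EL], then $S_I$ respects any budget that $S_U$ respects.

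**Non-uniform bounds.** Suppose each facility $f$ has positive integer bounds $L_f,U_f$, with $\Lambda:=\max_fL_f\le\min_fU_f$. Put $B_f=\lfloor\beta U_f\rfloor$, choose $|R_i|=L_i$, and refill an unmarked group when $0<|A_i|<\Lambda$. When cutting, use $B_u$ and $\Lambda$ in place of $B$ and $L$, where $u$ is the $S_U$-facility of the first remaining client.

A marked facility $i$ then has load in $[L_i,\,L_i+\Lambda-1]$, and any other open facility $u$ has load in $[\Lambda,\,B_u+\Lambda-1]$. Lemma 6.3 still holds, because every later block of the group starts at least $B_u$ positions after the start of the block assigned to $u$. Lemma 6.4 is unchanged. Thus every open facility $f$ has load in $[L_f,(\beta+1)U_f]$, with the same cost bound.
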